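\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\bu}{\mathbf u}
\newcommand{\bW}{\mathbf W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A phase criterion for loss of lock in the particle filter\\ for a quantized Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy rate of a quantized Gaussian moving average can be estimated by a fully adapted particle filter built on the minimum-phase kernel $h$. When the spectrum has nulls the filter sometimes loses track of the state, and we ask whether it finds the state again. For kernels whose zeros $\zeta$ on the unit circle are simple, we give a criterion in terms of the numbers $\Re[1/(\zeta h'(\zeta))]$. If all are negative, as for every boxcar average, the tracking error has exponential tails uniformly in time. If one is positive, none vanishes, and the null frequencies are nonresonant, then for every particle count and quantization step the filter almost surely loses lock for good. Its estimate of the entropy per sample then grows like the square of the sequence length. The kernel $(2,3,3,2)$ is of the first kind and $(2,5,5,2)$ is of the second. We show that nonresonance cannot be omitted, and give a closed-form modification of the filter that recovers whenever the zeros on the circle are simple.
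\end{abstract}

\section{Introduction}

A particle filter that runs for long enough will have bad moments, in which none of its particles is near the true state. Its usefulness on a long record depends on whether those moments end. The question arises in the method of Magland \cite{Magland} for computing the entropy rate of a quantized Gaussian process, whose experiments contain an unexplained contrast. On boxcar averages the filter converges slowly but returns sensible values. On a lowpass process it can lose lock and report more than $10^8$ bits per sample. Both spectra have nulls, and both are represented by their minimum-phase kernels. What property of a spectrum decides whether a lost filter comes back?

Let $W_t$ be i.i.d.\ standard Gaussian innovations, fix a step $\Delta>0$, and put
\[
X_t=\sum_{j=0}^{q}h_jW_{t-j},\qquad Y_t=\operatorname{round}(X_t/\Delta),\qquad h(z)=\sum_{j=0}^q h_jz^j .
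\]
We assume throughout that $h$ is real, that $h_0>0$, and that $h$ is minimum phase, meaning that it has no zero in $|z|<1$. We also assume throughout that the set $Z$ of its zeros on the unit circle is nonempty and that these zeros are simple. They are the nulls of the spectrum. We call $h$ \emph{nonresonant} if the nonreal points $e^{\pm\ii\theta_1},\dots,e^{\pm\ii\theta_k}$ of $Z$ are such that $\pi,\theta_1,\dots,\theta_k$ are linearly independent over $\mathbb Q$. We write $\bar H$ for the entropy rate of $Y$ and $\hat H_{n,N}$ for its estimate from $n$ samples and $N$ particles, both in nats.

Here we show that the relevant quantity at a null is
\[
\boxed{\;\kappa_\zeta=\Re\frac{1}{\zeta h'(\zeta)},\qquad \zeta\in Z.\;}
\]
Its sign depends only on the phase of $\zeta h'(\zeta)$. If every $\kappa_\zeta$ is negative, the filter recovers: the largest error of any particle has exponential tails, uniformly in time (Theorem~\ref{thm:recover}). If some $\kappa_\zeta$ is positive, none is zero, and $h$ is nonresonant, the filter runs away: for every $N$ and $\Delta$, almost surely, the errors of all particles grow linearly in time and $\hat H_{n,N}$ grows like $n^2$ (Theorem~\ref{thm:runaway}). When in addition only one conjugate pair has a positive value $\kappa$, the law is exact:
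\[
\hat H_{n,N}\sim\frac{\kappa^2\Delta^2}{3\pi^2}\,n^2\qquad\text{almost surely.}
\]
The constant does not involve $N$. The two cases cover almost every placement of the null frequencies. We also give a resonant kernel that recovers in spite of a positive $\kappa_\zeta$, and a modified filter that recovers for every kernel in our class. The modified filter keeps the closed form, the order of cost, and the unbiased likelihood of the original.

The long-time behavior of particle filters has been studied mainly through sufficient conditions for stability. These include mixing conditions \cite{DMG} and drift or local mixing conditions \cite{Whiteley,DMO,Lyap}. Van Handel \cite{vanHandel} reduced time-average consistency of the bootstrap filter, for ergodic signals with positive observation densities, to tightness of the particles, and identified tightness as the difficult point. Ridgway \cite{Ridgway} used truncated-normal particle filters to compute Gaussian box probabilities. On the negative side, Gerber \cite{Gerber} showed that a filter of fixed size cannot be accurate at all times, which leaves open whether it recovers. Kelly, Majda and Tong \cite{KMT} constructed ensemble Kalman filters that diverge.

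The closest theorem is that of Caffarel, Del Moral and de Montella \cite{CDM}. They prove that diffusion Monte Carlo with a fixed population can diverge when the linear motion of the walkers is unstable, and they propose an importance-sampling remedy. In our model the hidden state is renewed every $q$ steps and the linear part of the error dynamics is neutral. The outcome is decided by a bounded nonlinear term, namely where each particle sits inside the quantization cell. Appendix B of \cite{Magland} attributes collapse informally to amplification by the inverse filter. To our knowledge neither a criterion nor a growth law has been given before.

Several of our tools are borrowed. Deducing recurrence or transience from a fluid limit follows Dai \cite{Dai} and Meyn \cite{Meyn}. The sign condition is the one suggested by the describing-function heuristic for relay feedback \cite{GV}, and the resonant example shows that this heuristic can give the wrong answer. The modified filter is a twisted, or auxiliary, particle filter \cite{PS,GJL}; our contribution there is the choice of twist and the proof of recovery.

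Section 2 describes the filter and its error, and Section 3 derives the dynamics of a large error. Section 4 proves the criterion, Section 5 treats two ways of avoiding the runaway, and Section 6 gives examples. Section 7 discusses what remains open.

\section{The filter and its tracking error}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on $h$ and $\Delta$, but never on $N$ or on time. We put $\delta=\Delta/2$ and $\ell=\Delta/h_0$, and write $\varphi$ for the standard normal density.

\subsection{The fully adapted filter}

The true state is $\bW_t=(W_{t-q+1},\dots,W_t)$, and each particle holds a buffer $\bu_t=(u_{t-q+1},\dots,u_t)$. The algorithm of \cite{Magland} is as follows.

\begin{quote}
Fill the $N$ initial buffers with independent standard normals. For $t=1,\dots,n$:
\begin{enumerate}
\item For each particle, let $[l,r)$ be the interval of values $u$ for which $h_0u+\sum_{j\ge1}h_ju_{t-j}$ lies in $[\Delta Y_t-\delta,\Delta Y_t+\delta)$. It has length $\ell$. Give the particle the weight $\alpha=\int_l^r\varphi$, and let $\bar\alpha_t$ be the mean weight.
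\item Choose $N$ parents, so that a particle of weight $\alpha$ has $\alpha/\bar\alpha_t$ children in expectation.
\item Independently extend each child by a standard normal $u_t$ truncated to its parent's interval.
\end{enumerate}
Return $\hat P_n=\prod_{t\le n}\bar\alpha_t$ and $\hat H_{n,N}=-n^{-1}\ln\hat P_n$.
\end{quote}

Except in Section 5.2, any resampling scheme with the stated expectations is allowed, including the systematic scheme of \cite{Magland}. Given $Y_1^n=y_1^n$, the estimate $\hat P_n$ is unbiased for $P(y_1^n)$ \cite{DelMoral}. Jensen's inequality then gives $\E\hat H_{n,N}\ge H(Y_1^n)/n\ge\bar H$. The tracking error of particle $i$ is
\[
D_t^{(i)}=|\bu_t^{(i)}-\bW_t|,
\]
and $I=\max_iD_0^{(i)}$ is the initial error. Note that $P(I>x)\le CNe^{-cx}$.

The likelihood increment can be read from any one particle. If a child draws $u_t$ and its parent had weight $\alpha$, then
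\begin{equation}\label{eq:weight}
\big|\ln\alpha+\tfrac12u_t^2\big|\le C(1+|u_t|),\qquad \alpha\le N\bar\alpha_t .
\end{equation}
For $x\ge0$, a particle with $\alpha<e^{-x}\bar\alpha_t$ has a child with probability at most $e^{-x}$. Hence, except with probability $Ne^{-x}$,
\begin{equation}\label{eq:select}
\big|\ln\bar\alpha_t+\tfrac12(u_t^{(i)})^2\big|\le x+\ln N+C(1+|u_t^{(i)}|)\qquad\text{for all } i .
\end{equation}

\subsection{The error at the null frequencies}

Tracing a particle back through its parents gives a \emph{lineage} $(u_s)_{s>-q}$. Put $e_s=u_s-W_s$ for $s>-q$ and $e_s=0$ otherwise, and let $d_s=\sum_jh_je_{s-j}$. For $s\ge1$ both $X_s$ and $\sum_jh_ju_{s-j}$ lie in the observed cell. Writing the latter as $\Delta Y_s-\delta\xi_s$, we obtain
\begin{equation}\label{eq:d}
d_s=\eta_s-\delta\xi_s,\qquad \eta_s=\Delta Y_s-X_s,\qquad |\eta_s|\le\delta,\qquad |\xi_s|\le1 .
\end{equation}
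For $s\le0$ we have $|d_s|\le CI$.

To recover $e$ from $d$, we expand in partial fractions:
\[
\frac1{h(z)}=\sum_{\zeta\in Z}\frac{a_\zeta}{1-z/\zeta}+\sum_{j\ge0}g_jz^j,\qquad a_\zeta=-\frac1{\zeta h'(\zeta)} .
\]
Here $\Re a_\zeta=-\kappa_\zeta$, and $|g_j|\le C\vartheta^j$ for some $\vartheta\in(0,1)$. Let $\mathcal B$ be the real vector space of $b\in\mathbb C^Z$ with $b_{\bar\zeta}=\overline{b_\zeta}$, with the real inner product $\ip{b}{b'}=\sum_\zeta b_\zeta\overline{b'_\zeta}$. Define
\[
v_t=(\zeta^t)_{\zeta\in Z},\qquad A=\operatorname{diag}(a_\zeta),\qquad b_t=\sum_{s\le t}d_sAv_s .
\]
Then, for a constant $B$ and all $t\ge0$,
\begin{equation}\label{eq:b}
|e_t-\ip{b_t}{v_t}|\le C(1+\vartheta^tI),\qquad |b_{t+1}-b_t|\le B,\qquad |b_0|\le CI .
\end{equation}
A large error is therefore close to a sum of sinusoids at the null frequencies, with slowly varying amplitudes $b_t$.

Let $h^\zeta_j$ be the coefficients of the polynomial $h(z)/(1-z/\zeta)$, and put $\mu_\zeta(\bu_t)=\sum_{j<q}h_j^\zeta u_{t-j}$. Then
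\begin{equation}\label{eq:mu}
\mu_\zeta(\bu_t-\bW_t)=\sum_{s\le t}\zeta^{s-t}d_s=\zeta^{-t}(b_t)_\zeta/a_\zeta .
\end{equation}
Together with \eqref{eq:b}, this shows that $b_t$ measures the tracking error:
\begin{equation}\label{eq:D}
c|b_t|\le D_t\le C(1+|b_t|+\vartheta^tI).
\end{equation}

\subsection{The edge inequality}

A normal variable truncated to a distant interval lies very close to the end nearest the origin. Thus a lost particle has $\xi_t\approx\operatorname{sign}u_t$. We need this in the following form.

\begin{lemma}\label{lem:edge}
A standard normal $u$ truncated to an interval $[l,r)$ of length $\ell$ can be generated from a standard exponential variable $\mathcal E$ in such a way that $\xi=(l+r-2u)/\ell$ satisfies
\[
0\le|u|-\xi u\le2\ell+4\mathcal E/\ell .
\]
\end{lemma}

\begin{proof}
If $l<0<r$ then $|u|\le\ell$, and any construction will do. By symmetry it remains to treat $l\ge0$. With $\bar\Phi$ the normal tail function, define $u$ by the equality in
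\[
e^{-\mathcal E}=\frac{\bar\Phi(u)-\bar\Phi(r)}{\bar\Phi(l)-\bar\Phi(r)}\le\frac{\bar\Phi(u)}{\bar\Phi(l)}\le e^{-(u^2-l^2)/2}.
\]
The last inequality holds because $e^{x^2/2}\bar\Phi(x)$ is decreasing. Then $|u|-\xi u=2u(u-l)/\ell\le2(u^2-l^2)/\ell\le4\mathcal E/\ell$.
\end{proof}

The $\xi$ of the lemma is the $\xi_t$ of \eqref{eq:d}. We generate all draws in this way from i.i.d.\ exponentials $\mathcal E_t^{(i)}$, defined for every $t\in\mathbb Z$ and independent of $W$, of the initial buffers, and of the random numbers used in resampling. Let $\mathcal F_t$ be the $\sigma$-field generated by all randomness up to time $t$, and put
\[
J_t=1+|W_t|+\max_i\mathcal E_t^{(i)} .
\]
By Lemma~\ref{lem:edge} and \eqref{eq:b}, every lineage satisfies
\begin{equation}\label{eq:relay}
\xi_t\ip{b_t}{v_t}\ge|\ip{b_t}{v_t}|-C(J_t+\vartheta^tI),\qquad t\ge1 .
\end{equation}
Note that $J_t$ and $\eta_t$ are the same for all lineages and do not depend on the resampling. This allows us to control all the particles at once, however they are selected.

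\section{The dynamics of a large error}

\subsection{Quiet windows and the fluid limit}

Call an integer window $(s,s+m]$ \emph{$\epsilon$-quiet} if
\[
\max_{s<t\le s+m}J_t\le\epsilon m\qquad\text{and}\qquad\max_{j\le m}\Big|\sum_{s<t\le s+j}\eta_tv_t\Big|\le\epsilon m .
\]
This forces $m\ge1/\epsilon$. The rounding errors $\eta_t$ are bounded, centered by symmetry, $q$-dependent, and independent of $\mathcal F_s$ for $t>s+q$. Hoeffding's inequality on each residue class modulo $q+1$, and a union bound for the $J_t$, give
\begin{equation}\label{eq:quiet}
P\big((s,s+m]\text{ is not $\epsilon$-quiet}\mid\mathcal F_s\big)\le C_\epsilon Ne^{-c_\epsilon m}.
\end{equation}

The closure $G$ of $\{v_t\}$ is a compact group under coordinatewise multiplication. By Weyl's theorem, averages along $v_t$ over long windows converge to averages over its Haar measure, uniformly in the position of the window. Define
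\[
F(b)=\int_G|\ip{b}{v}|\,dv .
\]
Since the zeros are distinct, $\int_G\ip{b}{v}^2dv=|b|^2$, and so $F$ is a norm on $\mathcal B$. Its subdifferential $\partial F(b)$ consists of the $p$ with $\ip{p}{b'}\le F(b')$ for all $b'$ and with equality at $b'=b$. A \emph{fluid path} is a Lipschitz map $\beta:[0,1]\to\mathcal B$ such that
\begin{equation}\label{eq:fluid}
\dot\beta(x)=-\delta Ap(x),\qquad p(x)\in\partial F(\beta(x))\qquad\text{for almost every }x .
\end{equation}

\begin{lemma}\label{lem:fluid}
Consider a sequence of lineages, each with an $\epsilon$-quiet window $(s,s+m]$ such that $s\ge0$ and $\vartheta^sI\le m$. Suppose that $\epsilon\to0$ along the sequence and that $b_s/m$ stays bounded. Then a subsequence of the functions $x\mapsto b_{s+\lfloor xm\rfloor}/m$ converges uniformly to a fluid path.
\end{lemma}

The statement is deterministic, and the outcome and the particle count may vary along the sequence.

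\begin{proof}
By \eqref{eq:b} and the Arzel\`a--Ascoli theorem, a subsequence converges to a Lipschitz function $\beta$. Put $p=-\delta^{-1}A^{-1}\dot\beta$. For $0<x<y\le1$, quietness and \eqref{eq:d} give
\[
\int_x^yp=\lim\frac1m\sum_{s+xm<t\le s+ym}\xi_tv_t .
\]
Since $|\xi_t|\le1$, it follows that $\ip{\int_x^yp}{b'}\le(y-x)F(b')$ for every $b'$. In the range of summation, $b_t/m=\beta(x)+O(y-x)+o(1)$ and $(J_t+\vartheta^tI)/m\to0$ uniformly. Hence \eqref{eq:relay} gives
\[
\Big\langle\int_x^yp,\ \beta(x)\Big\rangle\ge(y-x)F(\beta(x))-C(y-x)^2 .
\]
Divide both inequalities by $y-x$ and let $y\downarrow x$ at a point where $\beta$ is differentiable.
\end{proof}

\subsection{From one window to all times}

We call $V:\mathcal B\to\mathbb R$ a \emph{Lyapunov function} if it is continuous, homogeneous of degree two, and satisfies $V(\beta(1))>V(\beta(0))$ for every fluid path that avoids the origin. No sign is imposed on $V$. The next lemma says that a large error is unlikely to be found where $V\le0$, and that a large error with $V>0$ is likely to grow forever.

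\begin{lemma}\label{lem:chain}
Let $V$ be a Lyapunov function. There are constants $c_0>0$ and $R_0\ge1$, and events $Q^\pm(t,R)$ with
\[
P(Q^-(t,R))\ge1-CNe^{-cR},\qquad P(Q^+(t,R)\mid\mathcal F_t)\ge1-CNe^{-cR},
\]
such that the indicators of $Q^-(t,R)$ are stationary and ergodic in $t$, and the following hold for $t\ge0$ and $R\ge R_0$.
\begin{enumerate}
\item[(a)] On $Q^-(t,R)\cap\{I\le c_0(R+t)\}$, every particle at time $t$ has $|b_t|<R$ or $V(b_t)>0$.
\item[(b)] On $Q^+(t,R)\cap\{I\le c_0R\}$, if a particle at time $t$ has $|b_t|\ge R$ and $V(b_t)>0$, then all its descendants at all times $t'\ge t$ have $|b_{t'}|\ge c(R+t'-t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is an $\epsilon>0$ with the following property. Suppose that $(s,s+m]$ is $\epsilon$-quiet, that $s\ge0$ and $\vartheta^sI\le m$, and that a lineage has $4Bm\le|b|\le8Bm$ at time $s$ or at time $s+m$. Then
\begin{equation}\label{eq:step}
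V(b_{s+m})\ge V(b_s)+\epsilon m^2 .
\end{equation}
Otherwise Lemma~\ref{lem:fluid}, applied to counterexamples with $\epsilon\to0$, would produce a fluid path with $|\beta|\ge3B$ and $V(\beta(1))\le V(\beta(0))$. We fix this $\epsilon$.

Now take a lineage with $|b_t|\ge R$ and define
\[
t_0=t,\qquad m_j=\lfloor|b_{t_j}|/4B\rfloor,\qquad t_{j+1}=t_j\pm m_j ,
\]
moving forward if $V(b_t)>0$ and backward if $V(b_t)\le0$. Suppose that \eqref{eq:step} holds on the first $j\ge1$ windows, and put $S_j=m_0^2+\dots+m_{j-1}^2$. In either direction,
\[
\epsilon S_j\le|V(b_{t_j})|\le C|b_{t_j}|^2 .
\]
For large $R_0$ this gives $m_j\ge1$ and $m_j^2\ge cS_j$. The same holds at the earlier indices, so each of $S_2,\dots,S_j$ is at least $1+c$ times its predecessor. Consequently $|t_j-t|\le\sqrt{S_1}+\dots+\sqrt{S_j}\le Cm_j$. Also $R\le8Bm_0\le Cm_j$. There is thus a constant $\gamma>0$ such that
\begin{equation}\label{eq:long}
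m_j\ge\gamma(R+|t_j-t|),
\end{equation}
and we choose it so that this holds for $j=0$ as well.

Let $Q^+(t,R)$ be the event that all windows $(s,s+m]$ with $s\ge t$ and $m\ge\gamma(R+s-t)$ are $\epsilon$-quiet. Let $Q^-(t,R)$ be the event that all windows $(s-m,s]$ with $s\le t$ and $m\ge\gamma(R+t-s)$ are $\epsilon$-quiet. Summing \eqref{eq:quiet} gives the probability bounds. The events $Q^-(t,R)$ are shifts of one event determined by the i.i.d.\ sequence $(W_s,\mathcal E_s)$, which gives stationarity and ergodicity.

For (b), take $c_0\le\gamma$. By \eqref{eq:long} the next window is always quiet and has $I\le m_j$, so the construction continues by induction for as long as the lineage does. For $t_j\le t'<t_{j+1}$ we obtain $|b_{t'}|\ge3Bm_j\ge c(R+t'-t)$.

For (a), suppose that a particle has $|b_t|\ge R$ and $V(b_t)\le0$. As long as $s=t_j-m_j\ge0$, the next window is quiet, and \eqref{eq:long} gives $R+t\le s+Cm_j$. Hence $\vartheta^sI\le c_0\vartheta^s(s+Cm_j)\le m_j$ for small $c_0$, and the construction continues. It must end at an index with $t_j<m_j$. There \eqref{eq:long} gives $R+t\le Cm_j$, so that
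\[
4Bm_j\le|b_{t_j}|\le CI+Bt_j\le(Cc_0+B)m_j .
\]
This is a contradiction for small $c_0$.
\end{proof}

\section{The phase criterion}

The sign of $\kappa_\zeta$ has a simple interpretation. The feedback $-\delta\operatorname{sign}u_t$ acts on a large sinusoid roughly like $-\epsilon u_t$ for a small $\epsilon>0$, which replaces $h$ by $h+\epsilon$. To first order this changes $\ln|\zeta|$ by $-\epsilon\kappa_\zeta$. When $\kappa_\zeta>0$ the zero enters the disk, and the inverse filter becomes unstable. We now replace this heuristic by two Lyapunov functions.

\subsection{Recovery}

\begin{theorem}\label{thm:recover}
Let $h$ be minimum phase with simple zeros on the unit circle, and suppose that $\kappa_\zeta<0$ for all $\zeta\in Z$. Then for all $N\ge1$ and $R>0$,
\[
\sup_{t\ge0}P\Big(\max_iD_t^{(i)}>R\Big)\le CNe^{-cR}.
\]
Almost surely, the set of times at which $\max_iD_t^{(i)}>R$ has upper density at most $CNe^{-cR}$. Moreover $\bar H\le\E\hat H_{n,N}\le C\ln^2(2N)$ for every $n$.
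\end{theorem}

\begin{proof}
Let $\beta$ be a fluid path. For almost every $x$, the function $y\mapsto F(\beta(y))-\ip{p(x)}{\beta(y)}$ is nonnegative, vanishes at $y=x$, and is differentiable there. Therefore
\begin{equation}\label{eq:Fdot}
\frac{d}{dx}F(\beta)=\ip{p}{\dot\beta}=-\delta\ip{Ap}{p}=\delta\sum_{\zeta\in Z}\kappa_\zeta|p_\zeta|^2 .
\end{equation}
If $\beta\ne0$ then $p\ne0$, so the right side is negative. Thus $V=-F^2$ is a Lyapunov function, and it is nowhere positive.

By Lemma~\ref{lem:chain}(a) and \eqref{eq:D}, we have $\max_iD_t^{(i)}\le CR$ on $Q^-(t,R)\cap\{I\le c_0(R+t)\}$. This gives the tail bound, since bounded values of $R$ are absorbed into $C$. The condition on $I$ holds for all large $t$, so the density bound follows from the ergodic theorem. Finally, \eqref{eq:weight} gives
\[
-\ln\bar\alpha_t\le\ln N+C\big(1+W_t^2+\max_i(D_t^{(i)})^2\big),
\]
and the tail bound shows that the right side has mean at most $C\ln^2(2N)$.
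\end{proof}

The initial buffers enter the proof only through the condition $I\le c_0(R+t)$. An initial error of any size is therefore removed in a time proportional to that size.

\subsection{Runaway}

Since $h>0$ on $(-1,1)$, a zero at $\pm1$ always has $\kappa_\zeta<0$. Positive values can occur only at conjugate pairs.

\begin{theorem}\label{thm:runaway}
Let $h$ be minimum phase and nonresonant, with simple zeros on the unit circle. Suppose that no $\kappa_\zeta$ is zero and that at least one is positive. Let $\kappa_-$ and $\kappa_+$ be the smallest and largest of the positive values. Then for all $N\ge1$ and $n\ge1$,
\begin{equation}\label{eq:escape}
P\Big(\min_iD_t^{(i)}\ge ct\ \text{ for all }t\ge n\Big)\ge1-CN\exp\big(-c(\ln n)^{1/3}\big).
\end{equation}
For every fixed $N$, almost surely,
\begin{equation}\label{eq:law}
\frac{\kappa_-^2\Delta^2}{6\pi^2}\le\liminf_{n\to\infty}\frac{\hat H_{n,N}}{n^2}\le\limsup_{n\to\infty}\frac{\hat H_{n,N}}{n^2}\le\frac{\kappa_+^2\Delta^2}{3\pi^2}.
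\end{equation}
If only one conjugate pair has $\kappa_\zeta>0$, the limit exists and equals the upper bound.
\end{theorem}

\begin{proof}
\emph{Step 1: the Lyapunov function.} By nonresonance, $((-1)^t,e^{\ii\theta_1t},\dots,e^{\ii\theta_kt})$ is equidistributed on the product of $\{\pm1\}$ and $k$ circles. With $\zeta_j=e^{\ii\theta_j}$, it follows that
\begin{equation}\label{eq:F}
F(b)=\E\Big|b_{(1)}+\chi\, b_{(-1)}+2\sum_{j=1}^k|b_{\zeta_j}|\cos\phi_j\Big| .
\end{equation}
Here $b_{(\pm1)}$ are the coordinates at $\zeta=\pm1$, taken to be zero if absent, and the sign $\chi$ and the angles $\phi_j$ are independent and uniform. Thus $F$ depends only on the moduli of the coordinates.

Let $p\in\partial F(b)$. Rotating one conjugate pair of coordinates of $b$, or negating a real coordinate, preserves $F(b)$ and so cannot increase $\ip{p}{b}$. Hence each $p_\zeta\overline{b_\zeta}$ is real and nonnegative. Along a fluid path we obtain
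\begin{equation}\label{eq:mode}
\frac{d}{dx}|\beta_\zeta|^2=\Delta\,\kappa_\zeta\,p_\zeta\overline{\beta_\zeta},\qquad p_\zeta\overline{\beta_\zeta}\ge0 .
\end{equation}
Consequently
\begin{equation}\label{eq:V}
V(b)=\sum_{\zeta\in Z}\frac{|b_\zeta|^2}{\kappa_\zeta}\qquad\text{satisfies}\qquad\frac{d}{dx}V(\beta)=\Delta F(\beta),
\end{equation}
and $V$ is a Lyapunov function.

\emph{Step 2: the particles stay together.} Fix $R\ge\max(R_0,\ln2N)$. In Steps 2 to 4 we work on the event $\{I\le c_0R\}$, whose complement has probability at most $CNe^{-cR}$. Let $\mathsf{Out}_t$ be the event that every particle has $|b_t|\ge R$ and $V(b_t)>0$. Let $\mathsf{In}_t$ be the event that every particle has $|b_t|\le\Lambda R$. We claim that, for a suitable constant $\Lambda$,
\begin{equation}\label{eq:inout}
P(\mathsf{In}_t\cup\mathsf{Out}_t)\ge1-CNe^{-cR},\qquad t\ge q .
\end{equation}
Outside an event of probability $CNe^{-cR}$, we may assume that $Q^-(t,R)$ occurs, and that for $t-q<s\le t$ we have $|W_s|\le R$ and \eqref{eq:select} holds at time $s$ with $x=R$. Comparing two particles in \eqref{eq:select} gives $|u_s^{(i)}|\le|u_s^{(i')}|+CR$ for all $i,i'$ at these times. If one particle has $|b_t|<R$, its buffer has norm at most $CR$ by \eqref{eq:D}. The same is then true of every buffer, and $\mathsf{In}_t$ follows from \eqref{eq:D}. If no particle has $|b_t|<R$, Lemma~\ref{lem:chain}(a) gives $\mathsf{Out}_t$.

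\emph{Step 3: a burst of data pushes every particle out.} Number the zeros so that $\kappa_{\zeta_1}>0$, and put $\chi_s=\operatorname{sign}\cos(\theta_1s)$. By equidistribution, the averages of $\chi_sv_s$ over long windows converge, uniformly in position, to the vector $p^*$ that equals $2/\pi$ at $\zeta_1$ and $\bar\zeta_1$ and vanishes elsewhere. The point $b^*=-\delta Ap^*$ has $V(b^*)>0$. Fix a closed ball $K$ about $b^*$ on which $V>0$.

For constants $\Lambda'$, $M$ and $\rho\le\delta$, put $T=\lceil\Lambda'R\rceil$. Let $\Omega_t$ be the event that
\[
MR\le\chi_sW_s\le MR+\ell,\qquad|\eta_s|\le\rho,\qquad\max_i\mathcal E_s^{(i)}\le R\qquad\text{for }t<s\le t+T .
\]
Given the past, as $W_s$ crosses an interval of length $\ell$, the value $X_s$ crosses one period of the quantizer. The first two conditions therefore allow a set of values of $W_s$ of length $2\rho/h_0$. The third has probability at least $1/2$. Hence
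\begin{equation}\label{eq:push}
P(\Omega_t\mid\mathcal F_t)\ge e^{-C_1R^3}
\end{equation}
for a constant $C_1$ depending on $\Lambda'$, $M$ and $\rho$.

On $\mathsf{In}_t$, equation \eqref{eq:b} gives $|e_s|\le C_2R$ for every lineage throughout this window, where $C_2$ does not depend on $M$. If also $\Omega_t$ occurs, then $\chi_su_s\ge(M-C_2)R$. For $M>C_2$, Lemma~\ref{lem:edge} gives $|\xi_s-\chi_s|\le C/(M-C_2)$. Now
\[
\frac{b_{t+T}}{T}=\frac{b_t}{T}+\frac1T\sum_{t<s\le t+T}(\eta_s-\delta\xi_s)Av_s .
\]
Choosing $\rho$ small, then $\Lambda'$ large, and then $M$ large, we ensure that $T\ge q$, that $b_{t+T}/T\in K$, and that $|b_{t+T}|\ge R$ for every lineage. Thus $\mathsf{In}_t\cap\Omega_t$ implies $\mathsf{Out}_{t+T}$.

\emph{Step 4: the time of escape.} Let $\tau$ be the first time at which $\mathsf{Out}_t$ occurs, and put $L=\lceil2Re^{C_1R^3}\rceil$. By \eqref{eq:inout} and Markov's inequality, except with probability $CNe^{-cR}$, the event $\mathsf{In}_t\cup\mathsf{Out}_t$ occurs at no fewer than half of the times $T,2T,\dots,LT$. If also $\tau>(L+1)T$, then at each of those times $\mathsf{In}_t$ occurs and $\Omega_t$ fails. By \eqref{eq:push} and successive conditioning, this has probability at most $(1-e^{-C_1R^3})^{L/2}\le e^{-R}$. Therefore
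\[
P(\tau>e^{CR^3})\le CNe^{-cR}.
\]
Apply Lemma~\ref{lem:chain}(b) on each event $\{\tau=t\}\in\mathcal F_t$. Except with probability $CNe^{-cR}$, all particles have $|b_t|\ge ct$ at all times $t\ge2e^{CR^3}$. Taking $R$ to be a small multiple of $(\ln n)^{1/3}$ and using \eqref{eq:D} proves \eqref{eq:escape}. If this $R$ is below $\max(R_0,\ln2N)$, then \eqref{eq:escape} is trivial after adjusting the constants. In particular, almost surely $\min_i|b_t^{(i)}|\ge ct$ for all large $t$.

\emph{Step 5: the growth of the estimate.} Fix $N$. By the Borel--Cantelli lemma, almost surely \eqref{eq:select} holds with $x=2\ln t$ for all large $t$, and for every $\epsilon$ the window $(0,n]$ is $\epsilon$-quiet for all large $n$. Take any sequence $n\to\infty$, and for each $n$ take the lineage of one particle at time $n$. By Lemma~\ref{lem:fluid}, $b_{\lfloor xn\rfloor}/n$ converges along a subsequence to a fluid path with $\beta(0)=0$. By Step 4, $|\beta(x)|\ge cx$. We have $u_t=n\ip{\beta(t/n)}{v_t}+o(n)$ uniformly in $1\le t\le n$, so \eqref{eq:select} and equidistribution give
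\begin{equation}\label{eq:cost}
\frac{\hat H_{n,N}}{n^2}=\frac1{2n^3}\sum_{t=1}^nu_t^2+o(1)\longrightarrow\frac12\int_0^1|\beta(x)|^2dx .
\end{equation}

By \eqref{eq:mode}, the coordinates of $\beta$ with $\kappa_\zeta<0$ stay at zero. These include the real ones. Hence $\kappa_-V(\beta)\le|\beta|^2\le\kappa_+V(\beta)$, and \eqref{eq:F} becomes
\[
F(\beta)=2\,\E|\Re\Xi|=\frac4\pi\,\E|\Xi|,\qquad\Xi=\sum_j|\beta_{\zeta_j}|e^{\ii\phi_j},
\]
because the law of $\Xi$ is rotation invariant. Now $\E|\Xi|^2=|\beta|^2/2$ and $\E|\Xi|^4\le2(\E|\Xi|^2)^2$. H\"older's inequality gives
\[
\frac2\pi|\beta|\le F(\beta)\le\frac{2\sqrt2}\pi|\beta| .
\]
Since $V(\beta(x))>0$ for $x>0$, equation \eqref{eq:V} shows that the derivative of $\sqrt{V(\beta)}$ lies between $\Delta\sqrt{\kappa_-}/\pi$ and $\Delta\sqrt{2\kappa_+}/\pi$. Thus
\[
\frac{\kappa_-^2\Delta^2}{\pi^2}\,x^2\le|\beta(x)|^2\le\frac{2\kappa_+^2\Delta^2}{\pi^2}\,x^2 .
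\]
With only one positive pair, $|\Xi|$ is nonrandom and all the upper bounds are equalities. Substitution in \eqref{eq:cost} completes the proof, since the sequence of values of $n$ was arbitrary.
\end{proof}

\subsection{Domain of validity}

Fix the real zeros and the zeros off the circle, and let the angles $\theta_j$ vary. The resonant angles form a null set. If $h(z)=(1-z/\zeta)(1-z\zeta)\tilde h(z)$, then $-\zeta h'(\zeta)=(1-\zeta^2)\tilde h(\zeta)$. The real part is a trigonometric polynomial in $\arg\zeta$ with mean $h_0>0$, so the angles with some $\kappa_\zeta=0$ also form a null set. For almost every choice of angles, therefore, the filter recovers if and only if every $\kappa_\zeta$ is negative.

At resonant angles the nulls interact, and a damped one can stabilize the others.

\begin{proposition}\label{prop:resonant}
Let $h(z)=(1-z^3)(1+\rho z)^2$ and $\omega=e^{2\pi\ii/3}$. If $\rho$ exceeds $\rho_0=\sqrt3-1$ by a sufficiently small amount, then $\kappa_\omega>0$, and yet all the conclusions of Theorem~\ref{thm:recover} hold.
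\end{proposition}

\begin{proof}
Here $Z=\{1,\omega,\bar\omega\}$ and $a_\zeta=1/(3(1+\rho\zeta)^2)$. Since $\Re(1+\rho\omega)^2=1-\rho-\rho^2/2$, we have $\kappa_\omega>0$ for $\rho_0<\rho<1$. The group $G$ is $\{v_0,v_1,v_2\}$. Along a fluid path, $p=\frac13\sum_js_jv_j$ with $s\in[-1,1]^3$, and $s_j=\operatorname{sign}\ip{\beta}{v_j}$ whenever $\ip{\beta}{v_j}\ne0$. A Lipschitz function has derivative zero almost everywhere on its zero set. Hence, almost everywhere on a path that avoids the origin,
\begin{equation}\label{eq:slide}
\max_j|s_j|=1,\qquad(1-|s_j|)\ip{Ap}{v_j}=0\quad(j=0,1,2).
\end{equation}

We claim that \eqref{eq:slide} implies $\ip{Ap}{p}>0$ when $\rho=\rho_0$. In that case $a_1>0$ and $a_\omega$ is purely imaginary, so $\ip{Ap}{p}=a_1(s_0+s_1+s_2)^2/9$. Suppose that the sum vanishes. Then $\ip{Ap}{v_j}=2\Re(a_\omega p_\omega\omega^{-j})$ is a nonzero multiple of $s_{j+1}-s_{j-1}$, with indices modulo 3. After changing the sign of $s$ if necessary, one entry equals 1, and the other two lie in $[-1,0]$ and sum to $-1$. One of those two has modulus less than 1, so by \eqref{eq:slide} the remaining entries are equal. This is impossible, and the claim follows.

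The conditions \eqref{eq:slide} are closed in $(\rho,s)$, so by compactness the claim persists for $\rho$ near $\rho_0$. By \eqref{eq:Fdot}, $-F^2$ is then a Lyapunov function, which is all that the proof of Theorem~\ref{thm:recover} used.
\end{proof}

\section{Avoiding the runaway}

\subsection{The damped filter}

The criterion suggests a remedy, which is to add a positive constant to each $a_\zeta$. For $\lambda\ge0$, define
\[
\Psi(\bu)=\frac\lambda2\sum_{\zeta\in Z}|\mu_\zeta(\bu)|^2 .
\]
The \emph{damped filter} gives a particle the weight
\[
\alpha=e^{\Psi(\bu_{t-1})}\int_l^r\varphi(u_t)\,e^{-\Psi(\bu_t)}\,du_t ,
\]
with the prefactor omitted at $t=1$, and draws $u_t$ from the normalized integrand. It returns
\[
\hat P_n=\Big(\prod_{t\le n}\bar\alpha_t\Big)\,\frac1N\sum_ie^{\Psi(\bu_n^{(i)})},\qquad\hat H_{n,N}=-\frac1n\ln\hat P_n .
\]
Because $\Psi$ is quadratic, the weights are still explicit in the normal distribution function and the draws are still truncated normals. The recursion $\mu_\zeta(\bu_t)=\bar\zeta\mu_\zeta(\bu_{t-1})+\sum_jh_ju_{t-j}$ keeps the cost at $O(q)$ per particle and step.

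\begin{theorem}\label{thm:damped}
Let $h$ be minimum phase with simple zeros on the unit circle, resonant or not, and let $\lambda\ge0$ satisfy $\lambda h_0>\max_\zeta\kappa_\zeta$. Then the damped filter is unbiased for $P(y_1^n)$ and satisfies all the conclusions of Theorem~\ref{thm:recover}, with constants depending also on $\lambda$.
\end{theorem}

\begin{proof}
For fixed observations $y$ and any $f\ge0$, induction on $t\ge1$ gives
\[
\E\Big[\Big(\prod_{s\le t}\bar\alpha_s\Big)\frac1N\sum_if(\bu_t^{(i)})\Big]=\E\big[f(\bW_t)e^{-\Psi(\bW_t)}\mathbf 1\{Y_1^t=y_1^t\}\big],
\]
since each prefactor cancels the factor $e^{-\Psi}$ of the preceding step. Taking $f=e^\Psi$ proves unbiasedness.

The derivative of $\frac12u_t^2+\Psi(\bu_t)$ with respect to $u_t$ is
\[
z_t=u_t+\lambda h_0\sum_{\zeta\in Z}\mu_\zeta(\bu_t).
\]
It is affine in $u_t$ with slope $\nu=1+\lambda h_0^2|Z|$, and $z_t/\sqrt\nu$ is a standard normal truncated to an interval of length $\ell\sqrt\nu$. Lemma~\ref{lem:edge} gives $|z_t|-\xi_tz_t\le C(1+\mathcal E)$.

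Replace $A$ by $A+\lambda h_0$ in the definition of $b_t$. This matrix is invertible, so \eqref{eq:D} and the last two bounds in \eqref{eq:b} persist. By \eqref{eq:mu} and the partial fraction expansion,
\[
|z_t-\ip{b_t}{v_t}|\le C(1+|\bW_t|+\vartheta^tI).
\]
Thus \eqref{eq:relay} holds with $J_t+|\bW_t|$ in place of $J_t$. This makes no difference to Lemma~\ref{lem:fluid}, whose proof does not use \eqref{eq:relay} on the first $q$ steps of a window. Lemma~\ref{lem:chain} follows as before, and \eqref{eq:Fdot} holds with $\kappa_\zeta-\lambda h_0<0$ in place of $\kappa_\zeta$. This gives the tail and density bounds. Finally $\Psi\ge0$, so
\[
-\ln\hat P_n\le\sum_{t\le n}\big(\ln N+C(1+|\bu_t^{(1)}|^2)\big),
\]
which gives the upper bound on $\E\hat H_{n,N}$. The lower bound follows from unbiasedness.
\end{proof}

\subsection{Short sequences}

The other remedy, used in \cite{Magland}, is to keep $n$ small relative to $N$. For comparison with \eqref{eq:escape} we record a sufficient condition, obtained from the standard martingale decomposition of the particle likelihood \cite{DelMoral}. It covers multinomial and stratified resampling, but not systematic resampling.

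\begin{proposition}\label{prop:short}
If the parents are chosen conditionally independently, then for $n\ge2$ the original filter satisfies
\[
P\Big(\Big|\frac{\hat P_n}{P(Y_1^n)}-1\Big|>\frac12\Big)\le\frac{Cn(\ln n)^{q/2}}N+\frac1n .
\]
\end{proposition}

\begin{proof}
Fix $y_1^n$, and put $\psi_t(\bu)=P(Y_{t+1}^n=y_{t+1}^n\mid\bW_t=\bu)$. Since $Y_{t+q+1}^n$ is independent of $\bW_t$, we have $\psi_t\le P(y_{t+q+1}^n)$, where an empty string has probability one. The sequence
\[
M_{-1}=1,\qquad M_t=\frac{\hat P_t}{NP(y_1^n)}\sum_i\psi_t(\bu_t^{(i)})\quad(0\le t<n)
\]
is a martingale ending at $\hat P_n/P(y_1^n)$. Given the particles at time $t-1$, the factor $\hat P_t$ is known and the new buffers are independent. The conditional variance of $M_t$ is therefore at most $M_{t-1}\hat P_tP(y_{t+q+1}^n)/(NP(y_1^n))$.

Stop $M$ when it leaves $[1/2,3/2]$ and use $\E\hat P_t=P(y_1^t)$. By Chebyshev's inequality, it leaves with probability at most
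\[
\frac6N\sum_{t=0}^{n-1}\frac{P(y_1^t)P(y_{t+q+1}^n)}{P(y_1^n)} .
\]
Multiply by $P(y_1^n)$ and sum over the strings with all $|y_t|\le C\sqrt{\ln n}$. Each $t$ contributes at most $C(\ln n)^{q/2}/N$, and the remaining strings have total probability at most $1/n$.
\end{proof}

For a kernel covered by Theorem~\ref{thm:runaway}, keeping lock up to time $n$ with a fixed positive probability thus requires at least $\exp(c(\ln n)^{1/3})$ particles for large $n$. With independent resampling, a constant times $n(\ln n)^{q/2}$ particles suffices for an accurate likelihood.

\section{Examples}

\subsection{Boxcar averages and differences}

The boxcar of width $w\ge2$ is, up to scale, $h(z)=(1-z^w)/(1-z)$. At each of its zeros,
\[
\kappa_\zeta=-\frac{1-\Re\zeta}{w}<0 .
\]
By Theorem~\ref{thm:recover} the filter recovers at every width and step, even with a single particle. The same holds for the first difference, whose only zero is real.

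\subsection{Kernels with all zeros on the circle}

Suppose that $h$ has $q$ simple zeros on the circle, at angles $0<\omega_1<\dots<\omega_q<2\pi$. Then $h(e^{\ii\omega})=e^{\ii q\omega/2}f(\omega)$ with $f$ real and $f(0)>0$, so that $f'(\omega_j)$ has sign $(-1)^j$. At $\zeta=e^{\ii\omega_j}$,
\[
\Re\big(\zeta h'(\zeta)\big)=f'(\omega_j)\sin(q\omega_j/2).
\]
Hence $\kappa_\zeta<0$ exactly when $\omega_j$ lies in an arc $(2\pi(m-1)/q,\,2\pi m/q)$ with $m\equiv j\pmod2$. If this holds for all $j$, the indices $m$ increase strictly within $\{1,\dots,q\}$. All the $\kappa_\zeta$ are therefore negative if and only if
\[
\frac{2\pi(j-1)}q<\omega_j<\frac{2\pi j}q\qquad(j=1,\dots,q),
\]
that is, if and only if the zeros interlace the $q$th roots of unity. Otherwise a nonresonant kernel of this kind runs away, since nonresonance excludes $\sin(q\omega_j/2)=0$ at the nonreal zeros. In particular, it runs away if it has a passband free of zeros that is longer than $4\pi/q$.

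For $h=(1,a,a,1)$ with $-1<a<3$, interlacing holds exactly when $a<2$. The filter recovers for every $a\in(-1,2)$ and runs away for all but countably many $a\in(2,3)$. In particular it recovers for $(2,3,3,2)$.

For $(2,5,5,2)$ the nonreal zeros are $\zeta=(-3+\ii\sqrt7)/4$ and its conjugate. They are not roots of unity, because $\zeta+\bar\zeta=-3/2$ is not an algebraic integer. We find $\zeta h'(\zeta)=(7-5\ii\sqrt7)/8$ and $\kappa_\zeta=1/4$, so for every $N$,
\[
\frac{\hat H_{n,N}}{n^2}\longrightarrow\frac{\Delta^2}{48\pi^2}\qquad\text{almost surely.}
\]

\subsection{Comparison with the reported collapse}

The runaway law suggests that, at a fixed sequence length, a collapsed estimate should be proportional to the cube of the fraction of steps spent out of lock. Table 1 of \cite{Magland} lists three fully collapsed runs of the lowpass process. In units of $10^8$ bits per sample, the estimates are $7.54$, $7.49$ and $5.76$, and the lost fractions are $0.998$, $0.995$ and $0.905$. Dividing each estimate by the cube of its fraction gives $7.59$, $7.60$ and $7.77$. Dividing by the fraction itself, as a constant cost per lost step would require, gives $7.56$, $7.53$ and $6.36$. This is only a consistency check. The entries are averages over replicates, and we have not verified the hypotheses of Theorem~\ref{thm:runaway} for that numerically factored kernel.

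\section{Discussion}

Choosing the minimum-phase kernel does not by itself keep the filter near the state. At a spectral null the inverse filter neither damps nor amplifies an error, and the small push that a particle receives from the edge of its cell decides the matter. For simple nulls at almost all frequencies, the sign of $\max_\zeta\kappa_\zeta$ determines whether loss of lock is temporary or eventually permanent. This sign can be computed before the filter is run, and the same number says how much damping is sufficient.

The analysis has several limitations. It does not treat multiple zeros on the circle or, for the original filter, a vanishing $\kappa_\zeta$. Proposition~\ref{prop:resonant} shows that resonant kernels need a finer criterion. The theorems concern exact arithmetic and zeros exactly on the circle, whereas a numerical factorization may move the zeros slightly. The gap between the two particle counts of Section 5.2 is also wide.

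Finally, recovery is weaker than accuracy. Theorems~\ref{thm:recover} and~\ref{thm:damped} bound the error uniformly in time for each $N$, but they do not show that the bias tends to zero as $N\to\infty$ uniformly in $n$. Whether it does so for the boxcar, at the rate $1/N$ anticipated in \cite{Magland}, is not settled here. For the kernels of Theorem~\ref{thm:runaway}, the original filter admits no bound on the bias that is uniform in $n$.

\end{document}
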